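\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\T}{\mathbb{T}}
\DeclareMathOperator{\var}{var}

\begin{document}

\title{A short proof of the central limit theorems\\ for network driven sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Respondent-Driven Sampling, participants recruit one another, and a standard model for the resulting sample is a tree-indexed Markov process. Li and Rohe proved two central limit theorems for this model below its critical threshold, one with martingales and one with the method of moments. This paper derives both from one elementary argument, which consists of a Taylor expansion and an induction from the leaves to the root. It needs no martingale, no law of large numbers, and no earlier central limit theorem. The argument allows for any seed. For the sample average and the Volz-Heckathorn estimator, it also dispenses with two technical conditions and gives the limiting variance in closed form.
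\end{abstract}

\section{Introduction}

When the members of a population cannot be listed, they can often still be reached through their social ties. Respondent-Driven Sampling (RDS) does this by asking each participant to bring a few contacts into the study \citep{heckathorn}. Because contacts tend to be alike, the observations are dependent. Because each participant can bring several contacts, the dependence follows a tree. The usual confidence intervals therefore call for a central limit theorem on a tree.

\citet{lirohe} gave two such theorems. Their main theorem concerns an average that is reweighted by wave. Its proof counts the pairs of nodes at each distance to bound the variance of a wave, deduces a law of large numbers for the conditional variances of a martingale, bounds the fourth moments of the increments, and then invokes the martingale central limit theorem. Their second theorem concerns the sample average on the binary tree. It has a separate proof, by two inductions over all moments, and it assumes a symmetry condition and a contraction condition in the supremum norm.

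Previous research on branching processes provides other routes. The model is a multitype branching process, so the normality of a single wave goes back to \citet{ks}; \citet{yan} use this connection to study RDS. Sums over all waves are treated by \citet{bd} for bifurcating Markov chains and by \citet{ksh} for multitype processes. In view of these results, no novelty is claimed here for removing the extra conditions. This literature covers far more general models, with tools such as the martingale central limit theorem \citep{ak,kkm} and Stein's method \citep{cz}.

This paper gives a direct proof of both theorems from the recursion for the log moment generating function. The closest earlier argument is that of \citet{pr}, who apply a Taylor expansion and an induction to the same recursion to obtain a subgaussian upper bound \emph{above} the threshold. Below the threshold, we estimate the solution modulo constants, and then recover the constant from an exact identity. This yields a limit rather than a bound. Expanding a transform equation to prove normality is an old idea; see \citet{nagaev} for Markov chains and \citet{milos} for superprocesses. The linear part of our recursion is a tree version of the Poisson equation, which underlies the martingale proofs of \citet{gl} and \citet{lirohe}.

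Section \ref{sec:notation} sets up the model and Section \ref{sec:main} states the results. The appendices contain the complete proofs.

\section{Notation}\label{sec:notation}

The population is the node set $V=\{1,\dots,N\}$ of a graph $G$, and $y:V\to\mathbb{R}$ is a node feature. Referrals follow a transition matrix $P$ on $V$ that is reversible with respect to a distribution $\pi$. We take $\pi_i>0$ for all $i$, since a stationary walk never visits the other states. Order the eigenvalues of $P$ as $1=\lambda_1>|\lambda_2|\ge\dots\ge|\lambda_N|$. Let $f_1=1,f_2,\dots,f_N$ be corresponding eigenfunctions, orthonormal for $\langle f,g\rangle_\pi=E_\pi(fg)$, where $E_\pi(f)=\sum_i\pi_if(i)$.

The samples are indexed by a finite tree $\T$ with root $0$ and $n$ nodes. A node $\tau$ has parent $p(\tau)$, and its wave $|\tau|$ is its distance from the root. Write $\nu\succeq\tau$ if $\nu$ is $\tau$ or a descendant of $\tau$. In the $(\T,P)$-walk $\{X_\tau\}_{\tau\in\T}$ of \citet{bp}, given the earlier waves, the states $X_\tau$ in a wave are drawn independently from the rows $P(X_{p(\tau)},\cdot)$. Li and Rohe draw the seed $X_0$ from $\pi$; here it may have any distribution. In the $m$-tree of height $h$, every node in waves $0,\dots,h-1$ has $m$ children and wave $h$ consists of leaves. All limits are taken as $h\to\infty$ with $P$ and $y$ fixed.

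For $f:V\to\mathbb{R}$, define
\[
\|f\|=\sqrt{\var_\pi(f)},\qquad D(f)=\|f\|^2-\|Pf\|^2 .
\]
The seminorm $\|\cdot\|$ ignores additive constants, and it is a norm on the centered functions (those with $E_\pi(f)=0$). Expanding $f$ in the eigenfunctions gives
\begin{equation}\label{eq:gap}
\|Pf\|\le|\lambda_2|\,\|f\| .
\end{equation}
In particular, $D$ is a quadratic form with $0\le D(f)\le\|f\|^2$. By the Cauchy-Schwarz inequality for this form,
\begin{equation}\label{eq:D}
|D(f)-D(g)|\le\|f-g\|\,\|f+g\| .
\end{equation}

\section{Main Results}\label{sec:main}

Both theorems assume $m\lambda_2^2<1$. This is the Kesten-Stigum threshold, which \citet{rohe} showed to be critical for the design effect of network sampling. The first result is Theorem 1 of \citet{lirohe}, with an arbitrary seed.

\begin{theorem}\label{thm1}
Let $\T$ be the $m$-tree of height $h$, where $m\ge1$ and $m\lambda_2^2<1$. Let $y$ be centered, and put $Y_i=m^{-i/2}\sum_{|\tau|=i}y(X_\tau)$. Then
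\[
\frac1{\sqrt h}\sum_{i=1}^hY_i\to N(0,\sigma_0^2)
\]
in distribution, with
\[
\sigma_0^2=\var_\pi\big((\sqrt mP-I)^{-1}y\big)-\var_\pi\big(P(\sqrt mP-I)^{-1}y\big).
\]
\end{theorem}

The inverse is taken on the centered functions, where it exists by \eqref{eq:gap}. This convention matters only when $m=1$. The next theorem gives every sample the same weight.

\begin{theorem}\label{thm2}
Let $\T$ be the $m$-tree of height $h$, where $m\ge2$ and $m\lambda_2^2<1$. If $y$ is centered, then
\[
\frac1{\sqrt n}\sum_{\tau\in\T}y(X_\tau)\to N\big(0,\sigma^2(y)\big)
\]
in distribution, with
\[
\sigma^2(y)=\sum_{\ell=2}^N\langle y,f_\ell\rangle_\pi^2\,\frac{(1+\lambda_\ell)^2}{1-m\lambda_\ell^2}.
\]
\end{theorem}

\begin{remark}
Theorem 2 of \citet{lirohe} is contained in the case $m=2$. They divide by $\sqrt{2^h}$ instead of $\sqrt n$, which doubles the limiting variance. Their condition (c3) is $2\lambda_2^2<1$. Their conditions (c1), on the odd moments, and (c2), on the supremum norm, are not needed.
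\end{remark}

\subsection{Extension to the Volz-Heckathorn estimator}

For the simple random walk on $G$, we have $\pi_i=\deg(i)/(N\bar d)$, where $\bar d$ is the mean degree. To estimate the population mean $\mu=N^{-1}\sum_iy(i)$, \citet{vh} proposed
\[
\hat\mu_{VH}=\frac{\sum_{\tau\in\T}y(X_\tau)/\deg(X_\tau)}{\sum_{\tau\in\T}1/\deg(X_\tau)} .
\]
The following result contains Corollary 1 of \citet{lirohe}, after the same change of scale.

\begin{corollary}\label{cor:vh}
Let $P$ be the simple random walk on $G$ and let $\T$ be as in Theorem \ref{thm2}. For any feature $y$, put $\tilde y(i)=\bar d\,(y(i)-\mu)/\deg(i)$. Then $\sqrt n(\hat\mu_{VH}-\mu)\to N(0,\sigma^2(\tilde y))$ in distribution.
\end{corollary}

\subsection{Illustrating the argument with a blockmodel}

Suppose that there are two blocks, marked by $y=\pm1$, and that a referral stays in its block with probability $(1+\lambda)/2$. If the log moment generating function of a subtree, as a function of the state at its root, is $\alpha+\theta y$, then the subtree passes to its parent the function
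\begin{align*}
\log Pe^{\alpha+\theta y}&=\alpha+\log(\cosh\theta+\lambda y\sinh\theta)\\
&=\alpha+\tfrac12(1-\lambda^2)\theta^2+\lambda\theta y+O(|\theta|^3).
\end{align*}
The constant $\alpha$ has no influence on the new coefficient of $y$. So these coefficients can be studied alone, and while they are small they evolve almost linearly. The constant merely collects one quadratic term from each referral, and these terms add up to the Gaussian exponent. In the general proof, $\|\cdot\|$ plays the role of $|\theta|$ and $E_\pi$ extracts $\alpha$.

\section{Discussion}

A martingale proof must show that a sum of random conditional variances concentrates. The proof here has no such step. Its recursion is an identity between deterministic functions on $V$, so it can be averaged against $\pi$ at every node, whatever the distribution of the seed. The same calculation produces both the normality and the variance.

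Proposition \ref{prop} in the appendix holds for arbitrary trees and weights. The shape of the $m$-tree and the threshold enter only through the geometric series that verify its hypotheses. The constants depend on $P$, so the results do not address a population that grows with the sample. They also do not address the case $m\lambda_2^2\ge1$ or sampling without replacement.

\appendix

\section{Proof of Theorem \ref{thm1}}

We expand one step of the recursion, deduce a criterion for weighted sums, and apply it to the weights in Theorem \ref{thm1}. The one limit theorem that we quote is the continuity theorem of \citet{curtiss}: if $E(e^{tS_h})\to e^{t^2\sigma^2/2}$ for every real $t$, then $S_h\to N(0,\sigma^2)$ in distribution. Exponentials, logarithms and squares of functions are taken pointwise.

\begin{lemma}\label{lem}
Let $R(f)=\log(Pe^f)-Pf$. There is a constant $C$, depending only on $P$, such that whenever $\|f\|\le1$,
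\[
\|R(f)\|\le C\|f\|^2\qquad\text{and}\qquad\big|E_\pi R(f)-\tfrac12D(f)\big|\le C\|f\|^3 .
\]
\end{lemma}

\begin{proof}
Adding a constant to $f$ changes none of $R(f)$, $D(f)$ and $\|f\|$, so we may take $f$ centered. The centered functions with $\|f\|\le1$ form a compact ball, and $R$ is smooth. On this ball, Taylor's theorem gives
\[
R(f)=\tfrac12\big(P(f^2)-(Pf)^2\big)+O(\|f\|^3)
\]
in every coordinate. Both bounds follow, the second because $E_\pi P(f^2)=E_\pi(f^2)$.
\end{proof}

Fix a number $r>|\lambda_2|$. Given real weights $a_\tau$ on a finite rooted tree, define
\[
g_\tau=\sum_{\nu\succeq\tau}a_\nu P^{|\nu|-|\tau|}y,
\qquad
b_\tau=\|y\|\sum_{\nu\succeq\tau}|a_\nu|\,r^{|\nu|-|\tau|}.
\]
The function $g_\tau$ is the conditional mean, given $X_\tau$, of the weighted sum over the subtree at $\tau$. By \eqref{eq:gap}, $\|g_\tau\|\le b_\tau$.

\begin{proposition}\label{prop}
Let $y$ be centered. Suppose that the tree and its weights depend on $h$ in such a way that
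\[
\beta:=\max_\tau b_\tau\to0,\qquad\sum_\tau b_\tau^2=O(1),\qquad\sum_\tau D(g_\tau)\to\sigma^2 .
\]
Then $S=\sum_\tau a_\tau y(X_\tau)\to N(0,\sigma^2)$ in distribution.
\end{proposition}

\begin{proof}
For the walk on the subtree at $\tau$ started from state $i$, put
\[
L_\tau(i)=\log E\Big(\exp\sum_{\nu\succeq\tau}a_\nu y(X_\nu)\ \Big|\ X_\tau=i\Big).
\]
It suffices to show that $L_0(i)\to\sigma^2/2$ for every $i$. Indeed, this gives $E(e^S)\to e^{\sigma^2/2}$ for any seed, and the weights $ta_\tau$ satisfy the hypotheses with $t^2\sigma^2$ in place of $\sigma^2$.

Given $X_\tau$, the walks on the subtrees at the children of $\tau$ are independent, so $e^{L_\tau}=e^{a_\tau y}\prod_{p(\nu)=\tau}Pe^{L_\nu}$. Taking logarithms,
\begin{equation}\label{eq:rec}
L_\tau=a_\tau y+\sum_{p(\nu)=\tau}\big(PL_\nu+R(L_\nu)\big).
\end{equation}
Directly from their definitions,
\[
g_\tau=a_\tau y+\sum_{p(\nu)=\tau}Pg_\nu,
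\qquad
b_\tau\ge r\sum_{p(\nu)=\tau}b_\nu .
\]

\emph{The recursion modulo constants.} Let $\epsilon=4C\beta/(r-|\lambda_2|)$, and take $h$ so large that $\epsilon\le1$ and $\beta\le1/2$. We claim that for every $\tau$,
\begin{equation}\label{eq:claim}
\|L_\tau-g_\tau\|\le\epsilon b_\tau,\qquad\text{and hence}\qquad\|L_\tau\|\le2b_\tau\le1 .
\end{equation}
At a leaf, $L_\tau=g_\tau$. If the claim holds at the children of $\tau$, then \eqref{eq:rec}, \eqref{eq:gap} and Lemma \ref{lem} give
\[
\|L_\tau-g_\tau\|\le\sum_{p(\nu)=\tau}\big(|\lambda_2|\,\epsilon b_\nu+4Cb_\nu^2\big)
\le\epsilon r\sum_{p(\nu)=\tau}b_\nu\le\epsilon b_\tau ,
\]
where the middle inequality uses $4Cb_\nu\le\epsilon(r-|\lambda_2|)$. This proves \eqref{eq:claim}.

\emph{The constant.} Apply $E_\pi$ to \eqref{eq:rec} and sum over $\tau$. Since $E_\pi(y)=0$ and $E_\pi(PL_\nu)=E_\pi(L_\nu)$, every term $E_\pi(L_\nu)$ with $\nu\ne0$ cancels. What remains is
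\[
E_\pi(L_0)=\sum_{\tau\ne0}E_\pi R(L_\tau).
\]
By Lemma \ref{lem}, \eqref{eq:D} and \eqref{eq:claim},
\[
\big|E_\pi R(L_\tau)-\tfrac12D(g_\tau)\big|\le\big(8C\beta+\tfrac32\epsilon\big)\,b_\tau^2 .
\]
The sum of these errors tends to zero, and so does $D(g_0)\le\beta^2$. Therefore $E_\pi(L_0)\to\sigma^2/2$. Finally, $|L_0(i)-E_\pi(L_0)|\le\|L_0\|/\sqrt{\pi_i}\le2\beta/\sqrt{\pi_i}\to0$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm1}}]
Choose $|\lambda_2|<r<m^{-1/2}$ and $a_\tau=h^{-1/2}m^{-|\tau|/2}$. Then $\sum a_\tau^2=1/h$ over each wave. For $0\le k\le j$, a node $\tau$ in wave $h-j$ has $m^k$ descendants at distance $k$, each of weight $a_\tau m^{-k/2}$. Hence
\[
g_\tau=a_\tau u_j,\quad\text{where }u_j=\sum_{k=0}^j(\sqrt mP)^ky,
\qquad\text{and}\qquad
b_\tau\le\frac{a_\tau\|y\|}{1-\sqrt m\,r}.
\]
Thus $\beta=O(h^{-1/2})$ and $\sum_\tau b_\tau^2=O(1)$. By \eqref{eq:gap}, $u_j\to(I-\sqrt mP)^{-1}y$, so
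\[
\sum_\tau D(g_\tau)=\frac1h\sum_{j=0}^hD(u_j)\to D\big((I-\sqrt mP)^{-1}y\big)=\sigma_0^2 .
\]
Proposition \ref{prop} gives $h^{-1/2}\sum_{i=0}^hY_i\to N(0,\sigma_0^2)$. The term $Y_0=y(X_0)$ is bounded, so it can be dropped.
\end{proof}

\section{Proof of Theorem \ref{thm2} and Corollary \ref{cor:vh}}

\begin{proof}[\textbf{Proof of Theorem \ref{thm2}}]
Choose $\max(|\lambda_2|,1/m)<r<m^{-1/2}$ and $a_\tau=n^{-1/2}\le m^{-h/2}$. For each of the $m^{h-j}$ nodes $\tau$ in wave $h-j$,
\[
g_\tau=n^{-1/2}v_j,\quad\text{where }v_j=\sum_{k=0}^j(mP)^ky,
\qquad\text{and}\qquad
b_\tau\le Km^{-h/2}(mr)^j,
\]
with $K=\|y\|\,mr/(mr-1)$. Thus $\beta\le K(\sqrt m\,r)^h\to0$ and $\sum_\tau b_\tau^2\le K^2\sum_{j\ge0}(mr^2)^j<\infty$. Moreover,
\[
\sum_\tau D(g_\tau)=\frac{m^h}{n}\sum_{j=0}^hm^{-j}D(v_j)\to\frac{m-1}{m}\sum_{j\ge0}m^{-j}D(v_j),
\]
where the series converges because $0\le D(g_\tau)\le b_\tau^2$. Proposition \ref{prop} now gives the normal limit.

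It remains to put the variance in closed form. In terms of the eigenfunctions,
\[
D(v_j)=\sum_{\ell=2}^N\langle y,f_\ell\rangle_\pi^2\,(1-\lambda_\ell^2)\sum_{k,k'=0}^j(m\lambda_\ell)^{k+k'}.
\]
When $m\lambda^2<1$, summing first over $j\ge\max(k,k')$ gives
\[
\frac{m-1}{m}\sum_{j\ge0}m^{-j}\sum_{k,k'=0}^j(m\lambda)^{k+k'}
=\sum_{k,k'\ge0}(m\lambda^2)^{\min(k,k')}\lambda^{|k-k'|}
=\frac1{1-m\lambda^2}\cdot\frac{1+\lambda}{1-\lambda},
\]
and all of these series converge absolutely. Multiplying by $1-\lambda^2$ gives the coefficients in $\sigma^2(y)$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:vh}}]
We use the same ratio argument as \citet{lirohe}. Let $w(i)=\bar d/\deg(i)$. Both $\tilde y$ and $w-1$ are centered, and
\[
\sqrt n(\hat\mu_{VH}-\mu)=\frac{n^{-1/2}\sum_\tau\tilde y(X_\tau)}{n^{-1}\sum_\tau w(X_\tau)} .
\]
By Theorem \ref{thm2}, the numerator converges in distribution to $N(0,\sigma^2(\tilde y))$. By the same theorem applied to $w-1$, the denominator converges in probability to $1$. Slutsky's lemma completes the proof.
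\end{proof}

\end{document}
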